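# Exact Synthesis of Multi-Layer Latent Gaussian Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moharrer, Wei, Amariucai and Deng gave rates at which each layer of a latent Gaussian tree can be synthesized with vanishing total variation, and left the converse open. We require the total variation to be zero, measure rate by the entropy of the common index, and prove converses. For every tree, we find the least rate of an exact scheme that asymptotically keeps the tree's own channel. It is their sum rate plus a penalty of at most half a nat per node of the upper layer. Optimizing the noise variances gives a convex program with value $T$. Over all schemes, the optimal rate lies between $\frac{23}{24}T$ and $T$ for every nondegenerate Gaussian vector. It equals $T$ for trees of any size and depth whose outputs are leaves, provided that no leaf supplies more than $2/5$ of the posterior precision of its parent. Some condition is needed: we construct a latent tree whose optimal rate is strictly below $T$.

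## I. Introduction

Several terminals share a random index, and each uses it, along with private noise, to generate one coordinate of a Gaussian vector. How much shared randomness do they need?

For latent Gaussian trees, Moharrer, Wei, Amariucai and Deng [1], [2] proposed a layered scheme built on Wyner's common information [3] and soft covering [4]. Their main theorem [1, Thm. 1] gives sufficient rates for the total variation at each layer to vanish. For approximate synthesis, the common information of a Gaussian vector is a determinant optimization [5], which is solved for stars in [6].

Exact synthesis was introduced by Kumar, Li and El Gamal [7]. For $n$ jointly log-concave variables, Li and El Gamal [8] bounded its cost with an additive gap of order $n^2$. For two Gaussian variables, Yu and Tan [9] gave an achievable rate, and Yu [10] recently proved it optimal using Fathi's transport inequality for two measures [11]. We know of no published matching converse for more than two correlated Gaussian terminals.

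In this paper we strengthen the conclusion of [1, Thm. 1] from vanishing error to zero error, and determine the price of doing so through the same channel. We then allow arbitrary schemes. The converse rests on a transport inequality that charges each terminal separately, so its constants do not depend on the number of terminals.

**Example 1.** Two hidden nodes have correlation $1/2$. Each has two observed children, joined to it with correlation $1/\sqrt2$. The sum rate of [1] is $\frac12\log 8$ nats. By Theorem 3, the least rate of any exact scheme is $\frac12\log8+\frac58$.

Several ingredients are borrowed. Truncating codewords, splitting off a remainder, and bounding the index entropy by a worst-case coupling are from [7], [9]. Dyadic decomposition is from [8]. Our transport inequality uses the entropy formula of [12], which was applied to Talagrand's inequality in [13], [14], and the barycentric cost of [15]. The polygon condition in Theorem 3(b) is familiar from factor analysis [6], [16]. Lemma 3 adapts the idea of segregated harmonic maps [17].

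## II. Problem Formulation

### A. The layered signal model

A Gaussian tree is a nondegenerate centered Gaussian vector that is Markov on a finite tree. As in [1], successive layers satisfy
$$\mathbf Y^{(l)}=\mathbf A_{\mathbf B}\mathbf Y^{(l+1)}+\mathbf Z,\qquad \mathbf Z\sim \mathcal N(0,\Sigma_z).\tag{1}$$
Here $\Sigma_z$ is diagonal, $\mathbf B$ holds the signs, and layer $l+1$ has $k_{l+1}$ nodes. The signs of layer $l$ only flip coordinates, so we condition on them.

Fix a layer and call it $X=(X_1,\dots,X_n)$, with covariance $\Sigma\succ0$ and precision $K=\Sigma^{-1}$. Its nodes are the *outputs*. Logarithms are natural. The sum-rate bound of [1, Thm. 1] is
$$I_l=I(\mathbf Y^{(l+1)},\mathbf B^{(l+1)};\mathbf Y^{(l)}\mid\mathbf B^{(l)})=\tfrac12\log\frac{\det\Sigma}{\det\Sigma_z}.$$

### B. Exact synthesis formulation

Let $\pi$ be the density of $N$ independent copies of $X$. An *exact code* is a discrete index $W$ together with sequences $X_1^N,\dots,X_n^N$ that are independent given $W$ and have joint density exactly $\pi$. Its rate is $H(W)/N$. Let $R^*(\Sigma)$ be the infimum of this rate over all $N$ and all exact codes.

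A sequence of codes *has noise $D$*, for a diagonal matrix $D\succ0$, if there are codewords $m_W$ with
$$\mathbb E\,\mathrm{KL}\big(P_{X^N|W}\,\|\,\mathcal N(m_W,D\otimes I_N)\big)=o(N).$$
Noise $\Sigma_z$ means that the channel (1) is kept asymptotically.

In [1] the index is a pair $W=(M,B)$, and the sign index $B$ is to be independent of the output. We call $(R_Y,R_B)$ *exactly achievable* if a sequence of exact codes with this independence has $\limsup H(M)/N\le R_Y$ and $\limsup H(B)/N\le R_B$.

For $D=\mathrm{diag}(d_i)\succ0$ define
$$\Delta(D)=\tfrac12\min_{U\succeq K,\ U\text{ diagonal}}\mathrm{tr}\,(U-K)D=\tfrac12\max_{C\succeq0,\ C_{ii}=d_i}\mathrm{tr}\,K(C-D).\tag{2}$$
The equality is semidefinite duality. Both optima are attained, and a feasible pair is optimal if and only if $(U-K)C=0$. Put
$$\Phi(D)=\tfrac12\log\frac{\det\Sigma}{\det D}+\Delta(D),\qquad T(\Sigma)=\min_{0\prec D\preceq\Sigma,\ D\text{ diagonal}}\Phi(D).\tag{3}$$
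The minimum exists because $\Delta$ is continuous and nonnegative.

Problem (3) is convex in $s_i=\sqrt{d_i}$. Indeed, its constraint is convex and forces $s_i^2\le1/K_{ii}$. Up to a constant, $2\Phi$ is a maximum of positive semidefinite forms in $s$, plus $-\sum_i(K_{ii}s_i^2+2\log s_i)$, which is convex in that range.

For $D\preceq\Sigma$, the choice $U=D^{-1}$ gives
$$\Delta(D)\le\tfrac12\mathrm{tr}(I-KD)\le\tfrac12\min\Big\{\mathrm{rank}(\Sigma-D),\ \log\frac{\det\Sigma}{\det D}\Big\}.\tag{4}$$

## III. Main Results

### A. The case of the tree's own channel

**Theorem 1.** *At every layer (1) of every latent Gaussian tree, a pair $(R_Y,R_B)$ with $R_B\ge0$ is exactly achievable with noise $\Sigma_z$ if and only if*
$$R_Y\ge I_l+\Delta(\Sigma_z).$$
*Moreover $\Delta(\Sigma_z)\le k_{l+1}/2$, and $\Delta(\Sigma_z)>0$ unless the outputs are independent.*

Achievability comes from the following lemma, proved in Appendix A. Its non-Gaussian case is needed for Theorem 4.

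**Lemma 1.** *Let $X=m(V)+Z$, where $Z_1,\dots,Z_n$ are independent and centered given $V$, with conditional covariance $D_V$. Suppose that only finitely many conditional laws of $Z$ occur, and that under each of them every $Z_i$ is a nondegenerate Gaussian plus an independent bounded variable. Then exact codes achieve every rate*
$$R>R_0:=I(X;V)+\mathbb E\,\Delta(D_V).$$
*If $Z\sim\mathcal N(0,D)$ is independent of $V$, the codes can be taken to have noise $D$.*

### B. The case of arbitrary local channels

**Theorem 2.** *For every $n$ and every $\Sigma\succ0$,*
$$\tfrac{23}{24}\,T(\Sigma)\le R^*(\Sigma)\le T(\Sigma).$$

The lower bound holds at every block length. The upper bound can be far below the sum rate of [1]. If one leaf correlation tends to $1$ with the other edges fixed, then $I_l\to\infty$ while $T$ stays bounded.

The converse uses the next inequality. Here $\gamma$ is the standard Gaussian law on $\mathbb R^N$.

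**Lemma 2.** *Let $0\le p\le1$ and $0<\kappa\le1$. There are numbers $\varepsilon\ge0$ and $\delta\le p/12$, depending only on $(p,\kappa)$, with the following property. Every centered law $\mu$ on $\mathbb R^N$ with $\mathrm{KL}(\mu\|\gamma)<\infty$ admits a coupling $Z\sim\mu$, $G\sim\gamma$ such that*
$$p\,\mathbb E|Z-G|^2+\kappa\,\mathbb E\big|\mathbb E[Z|G]-G\big|^2\le2\,\mathrm{KL}(\mu\|\gamma)+\varepsilon\Big(\mathbb E|Z|^2-\frac N\kappa\Big)+\delta N.\tag{5}$$
*If $p+\kappa^2/3\le1$, one can take $\varepsilon=\delta=0$.*

Lemma 2 and Theorems 1 and 2 are proved in Appendix B.

## IV. Optimal Rates under the Gaussian Tree Assumption

Suppose that each output $i$ is a leaf, joined with correlation $\rho_i$ to a hidden parent $Y_{\mathrm{pa}(i)}$, and that all variances are one. The tree above the parents is arbitrary. This covers every layer whose nodes have a single parent, once the lower layers are discarded. Put
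$$a_i=\frac{|\rho_i|}{\sqrt{1-\rho_i^2}},\qquad \tau_i=a_i^2\,\mathrm{Var}(Y_{\mathrm{pa}(i)}\mid X).$$
Thus $\tau_i$ is the share of the parent's posterior precision that comes from leaf $i$.

**Theorem 3.** *For such a tree the following hold.*

*(a) If exactly $n_0$ outputs have $\tau_i>2/5$, then $T-n_0/24\le R^*\le T$. In particular, $R^*=T$ if $\tau_i\le2/5$ for all $i$.*

*(b) If each $a_i$ is at most the sum of the $a_j$ over the other outputs with the same parent, then*
$$R^*=T=\tfrac12\log\frac{\det\Sigma}{\prod_i(1-\rho_i^2)}+\tfrac12\sum_i\tau_i .$$

The proof is in Appendix C. Since
$$\tau_i\le \frac{a_i^2}{1+\sum_{j:\,\mathrm{pa}(j)=\mathrm{pa}(i)}a_j^2}\le\rho_i^2,$$
part (a) settles every such tree with leaf correlations $|\rho_i|\le0.63$, whatever its inner edges. In part (b) the tree's own channel is optimal among all schemes. For two equal leaves with mutual correlation $\rho>0$, it gives $\frac12\log\frac{1+\rho}{1-\rho}+\frac\rho{1+\rho}$, the value found in [9], [10].

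Equality does not extend to all latent trees, as Appendix D shows.

**Theorem 4.** *There is a latent Gaussian tree, all of whose outputs are leaves, with $R^*<T$.*

## V. Conclusion

We have found the exact synthesis region of every layer through the tree's own channel, and the optimal rate over all schemes under either condition of Theorem 3. For the remaining trees the optimal rate is determined here only within a factor of $23/24$, and non-Gaussian local noise can strictly help. We do not claim that the constants $23/24$ and $2/5$ are best possible.

## Appendix A: Proof of Lemma 1

Constants in $O(\cdot)$ do not depend on $N$.

*Local truncation.* Let $q_i(\cdot|v)$ be the conditional density of $X_i$, and let $\mathrm{diag}(u_i)$ attain $\Delta(D_v)$. With $m=m(v)$ and $z=x-m$, put
$$b_i(x_i,v)=\log q_i(x_i|v)+(Km)_iz_i+\tfrac12u_iz_i^2+\tfrac1{2n}\big(m^\top Km+\log\det(2\pi\Sigma)\big).$$
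Since $z^\top Kz\le\sum_iu_iz_i^2$, the ratio of $\prod_iq_i$ to the density of $X$ is at most $e^{\sum_ib_i}$ everywhere. Since $\mathbb E\,m^\top Km=n-\mathbb E\,\mathrm{tr}\,KD_V$, we have $\sum_i\mathbb Eb_i=R_0$. Each $b_i(X_i,V)$ has finite variance.

Fix $\epsilon>0$ with $R_1=R_0+n\epsilon<R$. For a codeword $v^N$ and $x_i\in\mathbb R^N$, let $f_i(x_i)$ be $\prod_tq_i(x_{it}|v_t)$ restricted to the set where
$$|x_i|\le N,\qquad \sum_tb_i(x_{it},v_t)\le N(\mathbb Eb_i+\epsilon).$$
Put $f=\prod_if_i$, and replace $f$ by zero if $\int f<1/2$. For an i.i.d. codeword,
$$f\le e^{NR_1}\pi,\qquad \mathbb Ef\le\pi,\qquad \mathbb E\textstyle\int f=1-O(1/N),$$
the last by Chebyshev's inequality.

*The codebook.* Partition $\mathbb R^{nN}$ into cubes of side $N^{-4}$, and let a bar denote averaging over each cube. Then $\bar f$ is still a product over the terminals. All the functions $\bar f$ are supported on a fixed family of $e^{O(N\log N)}$ cubes, on each of which $\log\pi$ oscillates by $O(N^{-2})$.

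Let $F$ be the average of $\bar f$ over $\lceil e^{NR}\rceil$ independent codewords, and put $\alpha=N^{-1/2}$. On each cube, the multiplicative Chernoff bound gives
$$\Pr\{F>(1+\alpha)\bar\pi\}\le\exp\big(-\alpha^2e^{N(R-R_1)}/3\big).$$
By a union bound and Markov's inequality, for large $N$ some codebook has $F\le(1+2\alpha)\pi$ everywhere and $\int F\ge1-\alpha$. The remainder $r=\pi-(1-3\alpha)F$ then satisfies $0\le r\le\pi$ and has mass $\beta\in[3\alpha,4\alpha]$.

*The remainder.* Let $r_k$ be the cube-wise infimum of $r$ on the grid of side $N^{-4}2^{-k}$, and let $r_{-1}=0$. Since $r-\pi$ is constant on each cube, $r-r_k$ is at most $\pi$ times the oscillation of $\log\pi$ on that cube. Hence $\int(r-r_k)=O(N^{-2}2^{-k})$.

So $r=\sum_{k\ge0}(r_k-r_{k-1})$ expresses $r/\beta$ as a mixture of uniform laws on cubes. These are product laws, and the level $k$ has bounded mean. Describe a cube by three items:

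- its level, which has entropy $O(1)$;
- the unit cube containing it, which has entropy $O(N\log N)$ because $r/\beta$ has second moment $O(N/\alpha)$;
- its position in that unit cube, which costs at most $nN(k\log2+4\log N)$.

Thus $\pi=(1-3\alpha)F+r$ is an exact code with
$$H(W)\le NR+O(1)+O(\beta N\log N)=NR+o(N).$$

*The noise.* Suppose $Z\sim\mathcal N(0,D)$. A codeword with $f\ne0$ has a mean sequence of norm $O(N)$. Its Gaussian density therefore varies by a factor of at most $2$ on each relevant cube. So $\bar f/\int f$ is at most $4$ times that density, and its divergence is at most $\log4$. A uniform law on a cube of level $k$ has divergence $O(N(k+\log N))$ from the Gaussian with the same center. These laws have total weight $\beta$, so the average divergence is $o(N)$. ∎

## Appendix B: Proofs of Lemma 2 and Theorems 1 and 2

### Proof of Lemma 2

We use the following result ([12]; see [13, eqs. (13), (15)] or [14, Lemma 2 and Sec. 3]). If $\mu$ is centered and $\mathrm{KL}(\mu\|\gamma)<\infty$, there are a standard Brownian motion $B$ in $\mathbb R^N$ and an adapted matrix process $A_t$ with
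$$Z=B_1+\int_0^1A_t\,dB_t\sim\mu,\qquad 2\,\mathrm{KL}(\mu\|\gamma)=\int_0^1\frac{\mathbb E\|A_t\|_{\rm HS}^2}{1-t}\,dt .$$

*The case $p+\kappa^2/3\le1$.* Put $G=B_1$, $\psi=Z-G$ and $g=\mathbb E[\psi|G]$. The weight $\omega(t)=\frac1{1-t}-p$ is positive and increasing, and
$$\int_0^1\omega(t)\,\mathbb E\|A_t\|^2dt=2\,\mathrm{KL}(\mu\|\gamma)-p\,\mathbb E|\psi|^2=:Q.$$

Write $g=\int_0^1A'_t\,dB_t$, and let $g=\sum_{k\ge1}g_k$ be its Hermite expansion. Then $\int_0^t\mathbb E\|A'_s\|^2ds=\sum_kt^k\,\mathbb E|g_k|^2$ is convex in $t$, so $\mathbb E\|A'_t\|^2$ is nondecreasing. Also $\mathbb E|g|^2=\mathbb E\langle\psi,g\rangle=\int_0^1\mathbb E\langle A_t,A'_t\rangle dt$. Cauchy–Schwarz, followed by Chebyshev's inequality for oppositely monotone functions, gives
$$(\mathbb E|g|^2)^2\le Q\int_0^1\frac{\mathbb E\|A'_t\|^2}{\omega(t)}\,dt\le Q\;\mathbb E|g|^2\int_0^1\frac{dt}{\omega(t)}.$$
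By Cauchy–Schwarz again,
$$\int_0^1\frac{dt}{\omega(t)}=\int_0^1\frac{u\,du}{1-pu}\le\frac1{\sqrt{3(1-p)}}\le\frac1\kappa .$$
Hence $\kappa\,\mathbb E|g|^2\le Q$, which is (5) with $\varepsilon=\delta=0$.

*The case $p+\kappa^2/3>1$.* Put $\kappa'=\kappa/r^2$ and $p'=(p+\kappa)/r-\kappa'$. By continuity we can choose $r>1$ with $p'+\kappa'^2/3=1$, and then $p'\ge0$.

Apply the first case to $rZ$ with parameters $(p',\kappa')$. Scaling by $r$ increases $2\,\mathrm{KL}$ by $(r^2-1)\mathbb E|Z|^2-2N\log r$. On expanding the squares, the terms in $\mathbb E\langle Z,G\rangle$ and $\mathbb E|\mathbb E[Z|G]|^2$ agree with those of (5). With $z=1-1/r$, we obtain (5) for
$$\varepsilon=(r-1)(r+1-p-\kappa)=\frac{\kappa\kappa'}3-(1-p),\qquad \delta=\frac\varepsilon\kappa+(p+\kappa)z+2\log(1-z).$$
The first expression shows that $\varepsilon\ge0$. Now use
$$2\log(1-z)\le-2z-z^2,\qquad \frac{\kappa'^2}3=1-p+(p-\kappa)z+\kappa z^2,\qquad 1-\kappa'\le\frac1\kappa-1+2z.$$
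They give
$$\delta\le\frac{\kappa'(1-\kappa')}3-(1-p)\Big(\frac1\kappa-1+2z\Big)\le(1-\kappa')\Big(\frac{\kappa'}3-(1-p)\Big)\le\frac{p\,\kappa'(1-\kappa')}3\le\frac p{12}.\qquad∎$$

### A lower bound for every exact code

Fix a diagonal $D$ with $0\prec D\preceq\Sigma$, and rescale the outputs so that $D=I$. This changes neither $R^*$ nor $\Phi$, and now $0\prec K\preceq I$. Let $(U,C)$ be optimal in (2), and put
$$P=U-K,\qquad p_i=P_{ii},\qquad \kappa_i=K_{ii}\in(0,1].$$
Then $\Delta=\frac12\sum_ip_i$. For a matrix $A$ and vectors $x_i\in\mathbb R^N$, write $A[x]=\sum_{i,j}A_{ij}\langle x_i,x_j\rangle$.

Take an exact code with $H(W)<\infty$. Let $m(w)$ be the conditional mean, and let $\mu_i^w$ be the conditional law of $X_i^N-m_i(w)$. Put
$$e_i=\mathbb E|X_i^N-m_i(W)|^2,\qquad \mathcal D_i=\mathbb E\,\mathrm{KL}(\mu_i^W\|\gamma).$$
Conditional independence gives $N\Sigma=(\mathbb E\langle m_i,m_j\rangle)_{ij}+\mathrm{diag}(e_i)$. Therefore
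$$\mathrm{diag}(e_i)\preceq N\Sigma,\qquad e_i\le N/\kappa_i,\qquad \mathbb EK[m]=nN-\sum_i\kappa_ie_i.\tag{6}$$

By exactness, the conditional densities satisfy $\Pr(w)\prod_iq_i(x_i|w)\le\pi(x)$ almost everywhere. In particular they are bounded and have finite entropies. Averaging over products of shrinking balls shows that the inequality holds whenever each $x_i$ is a Lebesgue point of $q_i(\cdot|w)$. So it holds almost surely at $x=m(w)+Z$ for *any* coupling $Z$ of $\mu_1^w,\dots,\mu_n^w$, even a singular one.

Taking logarithms and expectations gives
$$-2\log\Pr(w)\ge N\log\det\Sigma+\sum_i\big(2\,\mathrm{KL}(\mu_i^w\|\gamma)-\mathbb E|Z_i|^2\big)+K[m(w)]+\mathbb EK[Z].$$
Substitute $K=U-P$ in the last term, average over $w$, and use (6):
$$2H(W)\ge2N\Phi(D)+\sum_i(1-p_i)(N-e_i)+2\sum_i\mathcal D_i-\mathbb EP[Z].\tag{7}$$
If $W=(M,B)$ with $B$ independent of the output, the pointwise inequality holds with $\Pr(w)$ replaced by the conditional probability of $M$ given $B$. Then (7) holds with $H(M|B)$ on the left.

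We now choose the coupling. Draw $G\sim\mathcal N(0,C\otimes I_N)$, so that each $G_i\sim\gamma$. Given $G$ and $w$, draw the $Z_i$ independently, each from $G_i$ through some coupling of $\mu_i^w$ with $\gamma$. Put $\psi_i=Z_i-G_i$ and $g_i=\mathbb E[\psi_i|G_i,w]$. Since $PC=0$, we have $P[Z]=P[\psi]$. Conditional independence and $P\preceq U$ give
$$\mathbb EP[Z]=\mathbb EP[g]+\sum_ip_i\big(\mathbb E|\psi_i|^2-\mathbb E|g_i|^2\big)\le\sum_i\big(p_i\mathbb E|\psi_i|^2+\kappa_i\mathbb E|g_i|^2\big).\tag{8}$$

### Proof of Theorem 1

Apply Lemma 1 to (1), with a constant sign index. This achieves every rate above $\Phi(\Sigma_z)$, and a diagonal argument gives the boundary.

For the converse take $D=\Sigma_z$. The divergence from a Gaussian of fixed covariance is least when the means agree, so noise $D$ implies $\mathcal D_i=o(N)$. Lemma 2 with $(p,\kappa)=(2/3,1)$ gives couplings with $\mathbb E|g_i|^2\le\mathbb E|\psi_i|^2\le3\mathcal D_i$. Then $\mathbb EP[Z]=o(N)$ by (8). Also $|\sqrt{e_i}-\sqrt N|\le\sqrt{3\mathcal D_i}$, so $e_i=N+o(N)$. Now (7) gives $H(M)\ge H(M|B)\ge N\Phi(\Sigma_z)-o(N)$.

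The bound $k_{l+1}/2$ follows from (4). If $\Delta=0$, the matrix $P\succeq0$ has zero diagonal. Hence $P=0$ and $K$ is diagonal. ∎

### Proof of Theorem 2

For $D\preceq\Sigma$, write $X$ as a sum of independent $\mathcal N(0,\Sigma-D)$ and $\mathcal N(0,D)$ vectors. Lemma 1 gives $R^*\le T$.

Let $D$ attain $T$, and rescale so that $D=I$. We have $2\Delta(D')\le\sum_ip_id_i'$, with equality at $D'=I$. So $I$ minimizes $\sum_i(p_id'_i-\log d'_i)$ over diagonal $0\prec D'\preceq\Sigma$. This convex problem is strictly feasible, so it has a multiplier $\Lambda$ with
$$\Lambda\succeq0,\qquad\Lambda_{ii}=1-p_i,\qquad(\Sigma-I)\Lambda=0.\tag{9}$$
Hence $p_i\le1$. By (6),
$$\sum_i(1-p_i)e_i\le N\,\mathrm{tr}\,\Lambda\Sigma=N\sum_i(1-p_i),$$
so the first sum in (7) is nonnegative.

In (8), use the couplings of Lemma 2 with parameters $(p_i,\kappa_i)$. After averaging over $w$, the terms $\varepsilon_i(e_i-N/\kappa_i)$ are nonpositive by (6). Therefore
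$$\frac{H(W)}N\ge\Phi(D)-\frac1{24}\sum_{i:\ p_i+\kappa_i^2/3>1}p_i.\tag{10}$$
The loss is at most $\Delta(D)/12$, and $\Delta(D)\le T/2$ by (4). ∎

The derivation shows that (10) holds at any feasible $D$ that has a multiplier (9).

## Appendix C: Proof of Theorem 3

Let $J$ be the precision matrix of all nodes. After flipping signs, $w_{uv}=-J_{uv}>0$ on the edges. The matrix $K$ is the Schur complement of the hidden block of $J$. The inverse $\Omega$ of that block is the covariance of the hidden nodes given $X$. It is entrywise nonnegative, being the inverse of a positive definite matrix with nonpositive off-diagonal entries.

Call a map $\xi$ from the nodes to $\mathbb R^2$ *segregated* if there are disjoint connected sets $S_i\ni i$, one for each output, and unit vectors $c_i$ such that:

- $\xi_v=r_vc_i$ with $r_v>0$ on $S_i$, and $\xi_v=0$ outside these sets;
- $c_i=-c_j$ whenever an edge joins two different sets $S_i$ and $S_j$;
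- $(J\xi)_v=0$ at every hidden node.

For such a map, $(J\xi)_i=u_i\xi_i$ at each output, for some scalar $u_i$.

**Lemma 3.** *Take any Gaussian tree, any set of outputs and any diagonal $D\succ0$. There is a segregated map with $|\xi_i|^2=d_i$. For every such map, $U=\mathrm{diag}(u_i)$ and $C=(\langle\xi_i,\xi_j\rangle)$ are optimal in (2).*

*Proof.* For optimality, the Schur complement formula gives $(K\xi)_i=u_i\xi_i$, so $(U-K)C=0$. For real numbers $x_i$, let $\eta_v=r_vx_i$ on $S_i$ and $\eta_v=0$ elsewhere. Expanding, and using the equations for $J\xi$, gives
$$\eta^\top J\eta=\sum_iu_i\eta_i^2-\sum w_{uv}r_ur_v(x_i+x_j)^2.$$
The last sum runs over edges with $u\in S_i$, $v\in S_j$ and $i\ne j$. The left side is at least $\sum_{i,j}K_{ij}\eta_i\eta_j$. Hence $U\succeq K$, and the pair is optimal.

For existence, give each node a label in $\{1,\dots,n\}$ and a radius $r_v\ge0$. Output $i$ has label $i$ and radius $\sqrt{d_i}$. Put $\sigma_{uv}=1$ for equal labels and $\sigma_{uv}=-1$ otherwise, and minimize
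$$\sum_vJ_{vv}r_v^2-2\sum_{\text{edges}}\sigma_{uv}w_{uv}r_ur_v .$$
On a tree each such form is conjugate to $J$ by a diagonal sign matrix, so a minimizer exists.

At a minimizer, every connected component of equally labelled nodes of positive radius contains an output. Otherwise, setting its radii to zero would lower the form. These components are the sets $S_i$.

At a hidden node with $r_v>0$, stationarity gives $J_{vv}r_v=\sum_u\sigma_{uv}w_{uv}r_u$. At a node with $r_v=0$, the neighbors of positive radius lie in distinct sets. Giving $v$ the label of one of them and a small radius shows that no length $w_{uv}r_u$ exceeds the sum of the others. These lengths therefore form a closed, possibly degenerate, planar polygon.

Contract each $S_i$ to a point. The result is still a tree, so we can choose the $c_i$ outward from a root. Across an edge between two sets, take the opposite vector. At a node of radius zero, rotate its polygon to fit the at most one vector already chosen, and read off the others. The resulting map is segregated. ∎

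*Part (a).* Let $D$ attain $T$, put $s_i=\sqrt{d_i}$, and take $U$ from Lemma 3. In the original scale, $p_i=d_i(u_i-K_{ii})$ and $\kappa_i=d_iK_{ii}\le1$. Fix an output $i$ with $\tau_i\le2/5$. Write $y=\mathrm{pa}(i)$ and $w_i=w_{iy}$. Then
$$K_{ii}=J_{ii}-w_i^2\Omega_{yy}=J_{ii}(1-\tau_i).$$

If $r_y=0$ or $y\in S_i$, then $u_i\le J_{ii}$. Hence $p_i\le\kappa_i\tau_i/(1-\tau_i)\le2/3$.

Otherwise $y\in S_j$ for some $j\ne i$, and $u_i=J_{ii}+w_ir_y/s_i$. Let $\eta$ equal $r$ on $S_j$, $-s_i$ at $i$, and zero elsewhere. The equations for $J\xi$ give $(J\eta)_v\le0$ at hidden nodes of $S_j$. The same holds at the other hidden nodes, where $\eta_v=0$ and all neighboring values are nonnegative. Multiplying by $\Omega$ gives
$$r_y\le\Omega_{y,\mathrm{pa}(j)}w_js_j-\Omega_{yy}w_is_i .$$
Since $K_{ij}=-w_i\Omega_{y,\mathrm{pa}(j)}w_j$, it follows that
$$p_i=w_is_i(r_y+\Omega_{yy}w_is_i)\le|K_{ij}|s_is_j\le\tfrac12 .$$
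The last step uses $0\preceq D^{1/2}KD^{1/2}\preceq I$.

In both cases $p_i+\kappa_i^2/3\le1$. So the sum in (10) has at most $n_0$ terms, each at most one.

*Part (b).* Take $d_i=1-\rho_i^2$ and rescale so that $D=I$. Then $X=AY+Z$, where $Y$ is the vector of parents and row $i$ of $A$ has the single nonzero entry $a_i$. Hence
$$K=I-A\,\mathrm{Cov}(Y|X)A^\top,\qquad\kappa_i=1-\tau_i .$$
The hypothesis gives unit vectors with $\sum a_ic_i=0$ in each family of siblings. Their Gram matrix satisfies $(I-K)C=0$. So $U=I$ is optimal, and $p_i=\tau_i$.

Consider one family, with largest weight $a_1$, and let $h$ be the posterior variance of its parent. Put $b_i=a_i\sqrt{1-ha_i^2}$. Since $h\sum a_i^2\le1$, for $j\ne1$ we have
$$b_1^2-b_j^2=(a_1^2-a_j^2)\big(1-h(a_1^2+a_j^2)\big)\ge0 .$$
Also
$$b_1\le\sqrt{1-ha_1^2}\,\sum_{j\ne1}a_j\le\sum_{j\ne1}b_j .$$
So there are vectors $\zeta_i$ of length $\sqrt{1-\tau_i}$ with $\sum a_i\zeta_i=0$ in each family. Their Gram matrix satisfies (9).

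Since $p_i+\kappa_i=1$, the sum in (10) is empty. Thus $\Phi(D)\le R^*\le T\le\Phi(D)$, and $\Phi(D)$ is the stated value. ∎

## Appendix D: Proof of Theorem 4

We build a tree in which it pays to give one output very wide noise on a small fraction of the symbols. The tree is specified by its precision matrix $J$, with edge weights $-J_{uv}$. Put $\epsilon=10^{-4}$ and $\ell=2/\epsilon$.

*Step 1: a branch.* Take a hidden path $y_{-\ell},\dots,y_\ell$ with precision block $J_b=bL+I/(2\ell+1)$, where $L$ is the path Laplacian. As $b\to\infty$, $\Omega=J_b^{-1}$ tends to the all-ones matrix. Put $c_0=0$, and $c_j=-c_{-j}=(-1)^{j-1}$ for $j>0$.

Attach an output $j$ to each $y_j$ with $j\ne0$. Its weight $w_j$ is proportional to $c_j(J_bc)_j>0$, normalized so that $|w|^2=1-3\epsilon$. These weights are symmetric in $j$ and differ by a factor of at most two, so $w_j^2\le\epsilon$. By construction, the conditional mean of the path given output values $c_j$ is a positive multiple of $c$.

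Put $h_j=w_j\Omega_{0j}$, so that $\sum_jh_jc_j=0$. Put $A_{jk}=w_jw_k\Omega_{jk}$ for $j\ne k$, and $A_{jj}=0$. As $b\to\infty$, we have $h-w\to0$ and $A-ww^\top+\mathrm{diag}(w_j^2)\to0$. Let $\tilde w$ be $w$ extended by $\tilde w_0=\sqrt\epsilon$. Fix $b$ so large that
$$\Omega_{00}<2,\qquad|(Ac)_j|<\tfrac12,\qquad\big\|(\tilde w_j\tilde w_k\Omega_{jk})_{jk}\big\|<1-\epsilon,\qquad \chi:=\frac{h^\top(I-A)h}{\epsilon|h|^4}<5.\tag{11}$$
This is possible because the four limits are $1$, at most $\epsilon$, $1-2\epsilon$, and at most $4/(1-3\epsilon)$.

*Step 2: the core.* Take $q$ copies of the branch. Join each copy of $y_0$ to one new output $o$ with weight $\sqrt{\epsilon/q}$, and put $c_o=-1$. Give all these outputs $J_{ii}=1-\epsilon$. The third bound in (11), applied in each branch with $x_o/\sqrt q$ in coordinate $0$, shows that the Schur complement on the outputs is positive definite. Hence so is $J$.

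Define
$$F(s)=\sum_{i\ne j}K_{ij}c_ic_js_is_j-2\sum_i\log s_i .$$
For $\theta>0$, let $s(\theta)$ have coordinates
$$s_o=\frac1\theta,\qquad s_j=1+\frac{\theta\,c_jh_j}{\sqrt{\epsilon q}\,|h|^2}\quad\text{in each branch}.$$
Write $s=s(1)$ and $s'=s(1/50)$.

Given output values $c_is_i(\theta)$, the conditional mean of $y_0$ is $(\theta-\epsilon\Omega_{00}/\theta)/\sqrt{\epsilon q}$. This is positive for both values of $\theta$. For large $q$, every other $y_j$ keeps the sign $c_j$, and $s_j^2,s_j'^2<1/(1-\epsilon)$ at the branch outputs.

At $s$ we have $\partial F/\partial s_o=0$. By (11), for large $q$ we also have $t_j:=-\frac12\partial F/\partial s_j>0$ at every branch output.

*Step 3: making $s$ optimal.* Join each branch output $j$ to $M$ new hidden hubs, each with weight $12t_j/M$. Give each hub three new outputs, with weights $\frac34,\frac13,\frac13$ and signs $-c_j,c_j,c_j$. All new nodes have $J_{vv}=1$, and the new outputs have $s_i=s_i'=1$.

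For large $M$ the matrix $J$ stays positive definite, since $\frac9{16}+\frac29<1$ and the block linking the hubs to the core has norm $O(M^{-1/2})$. From now on $K$, $\Sigma$ and $F$ refer to this larger tree.

Each hub has conditional mean $-c_j/12+O(1/M)$. So for both $s$ and $s'$, every connected component of constant sign of the conditional mean contains exactly one output. The conditional mean is therefore a segregated map. By (2) and Lemma 3,
$$2\Phi(\mathrm{diag}(x_i^2))\ge\log\det\Sigma+F(x)\ \text{ for all }x>0,\quad\text{with equality at }s\text{ and }s'.\tag{12}$$

The hubs add $2t_j$ to $\partial F/\partial s_j$, so $\nabla F(s)$ now vanishes on all core outputs. At the three outputs of a hub, $\lambda_i:=-\frac12\partial F/\partial s_i$ equals $\frac12,\frac{31}{36},\frac{31}{36}$, up to $O(1/M)$. Set $\lambda_i=0$ on the core.

The lengths $\frac34\sqrt{1/2}$, $\frac13\sqrt{31/36}$, $\frac13\sqrt{31/36}$ satisfy the strict triangle inequalities. Hence there is a matrix $\Lambda\succeq0$, with one block for each hub, that has diagonal $\lambda$ and annihilates each hub's weight vector. It satisfies $K\Lambda=\Lambda$. So every feasible $D$ in (3) obeys
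$$\sum_i\lambda_id_i\le\mathrm{tr}\,\Lambda\Sigma=\sum_i\lambda_i.$$

The function $F(x)+\sum_i\lambda_i(x_i^2-1)$ is convex on $\{0<x_i\le K_{ii}^{-1/2}\}$, as in Section II, and it is stationary at $s$. The point $s$ is feasible, because $s_i^2\le1/J_{ii}$ and $\mathrm{diag}(1/J_{ii})$ is the covariance of $X$ given the hidden nodes. Together with (12), this shows that
$$T=\Phi(\mathrm{diag}(s_i^2)).$$

*Step 4: the infeasible point $s'$ is cheaper.* The difference $x=s'-s$ is supported on the core, where $\nabla F(s)=0$. Hence
$$F(s')-F(s)=\sum_{i\ne j}K_{ij}c_ic_jx_ix_j+2\sum_i\Big(\frac{x_i}{s_i}-\log\Big(1+\frac{x_i}{s_i}\Big)\Big).$$
The contributions are:

- $-2\cdot49\cdot\frac{49}{50}$ from the pairs containing $o$;
- $98-2\log50$ from $o$ itself;
- $(\frac{49}{50})^2\chi+o(1)$ from the branches, as $q\to\infty$.

They do not depend on $M$. For large $q$ their total is below $7-2\log50<0$. By (12), $\Phi(\mathrm{diag}(s_i'^2))<T$.

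*Step 5: the code.* Given the hidden nodes, the outputs have independent noises $\mathcal N(0,1/J_{ii})$. The noise of $o$ is $\mathcal N(0,1)*\mathcal N(0,\epsilon')$, where $\epsilon'=\epsilon/(1-\epsilon)$.

Let $\nu$ be $\mathcal N(0,50^2-1)$ conditioned on $[-a,a]$. It has bounded density and bounded support. So for some $\alpha>0$ we can write $\mathcal N(0,\epsilon')=\alpha\nu+(1-\alpha)\nu'$ with $\nu'$ a probability law.

Let $V$ contain the hidden nodes, an independent mode, and the following shifts.

- In the common mode, of probability $1-\alpha$, $V$ contains a shift of $o$ drawn from $\nu'$. It also contains Gaussian shifts of the other outputs that leave noise variances $s_i^2$.
- In the rare mode, of probability $\alpha$, the output $o$ keeps the noise $\mathcal N(0,1)*\nu$. The other outputs receive Gaussian shifts that leave noise variances $s_i'^2$.

This is a decomposition of $X$ of the kind allowed in Lemma 1. As $a\to\infty$, the variance and entropy of $\mathcal N(0,1)*\nu$ tend to those of $\mathcal N(0,50^2)$. So for large $a$,
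$$R^*\le(1-\alpha)\,T+\alpha\big(\Phi(\mathrm{diag}(s_i'^2))+o_a(1)\big)<T .$$

*Step 6: making the outputs leaves.* Attach to each output a new leaf equal to it plus independent $\mathcal N(0,\eta)$ noise, and hide the old outputs. This noise can be added locally, so $R^*(\Sigma+\eta I)\le R^*(\Sigma)$.

The function $\Phi$ is jointly continuous in $(\Sigma,D)$, and the minimizers stay in a compact set of positive definite matrices as $\eta\to0$. Hence $\liminf_{\eta\to0}T(\Sigma+\eta I)\ge T(\Sigma)$. The strict inequality therefore persists for small $\eta$. Normalizing the variances changes neither side. ∎
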